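# Screening interactions of any order among Gaussian features by slicing the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature screening when the response is an unknown increasing function of a polynomial plus independent noise, and the $p$ features are Gaussian with known covariance. The polynomial has total degree at most $d$, degree at most $m$ in each feature, and any number of terms. No heredity is assumed. The strength of a feature is measured by its influence on the slices of the response. For $0<\iota\le1/10$ and $\Lambda=m/(\pi\iota)$, a marginal rank filter keeps, with high probability, every feature of influence at least $\iota$ and no inactive feature, once $n\ge\Lambda^{O(1)}e^{\Lambda^2/2}d^2\log(np)$. If $d$ is large in terms of $m$ and $\iota$, and $p\to\infty$, no procedure improves this sample size by more than a power of $\Lambda$. For a sum of a fixed number $s$ of products of distinct features, with a well-conditioned covariance, a second step returns at most $2^s$ blocks of features such that every non-negligible product is a union of blocks. It needs $O(d\log p+d^{15})$ observations.

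**Keywords:** *feature screening; higher-order interactions; slicing; heredity; minimax sample size.*

**2010 MSC:** 62G08, 62F07, 62C20, 31A15

## 1. Introduction

Since Fan and Lv [1], a screening method has been expected to discard most features while keeping the important ones with high probability. Interactions make this difficult, because a feature can matter without having a main effect. One remedy is to assume heredity [2]. Another is to score every pair, as the Kendall interaction filter does [3]. Chamlal, Benzmane and Ouaderhman [4] carried that filter over to a continuous response, using the slicing and fusion of [5]. Their sure screening theorem assumes that the important pairs have large population scores. An analogous filter for interactions of order $d$ would have to score $\binom pd$ sets.

It is known that continuous features which interact leave marginal traces, in sliced variances [6] or in the squared response [7]. Andoni, Panigrahy, Valiant and Zhang [8] learn sparse polynomials from such moments. Chen and Meka [9] threshold the response to learn polynomials of few linear forms. Both guarantees treat the degree as a constant. Andoni, Dudeja, Hsu and Vodrahalli [10] take logarithms and obtain a sample size that is polynomial in the number of relevant features, for a single noiseless monomial.

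We ask how the cost of screening without heredity grows with the order of the interactions. The model is

$$Y=g(V),\qquad V=P(X)+\varepsilon,\qquad X\sim N(0_p,\Sigma).\tag{1}$$

Here $\Sigma$ is known, $g$ is unknown and strictly increasing, and $\varepsilon$ is independent of $X$ with an arbitrary law. The polynomial $P$ has total degree at most $d$ and degree at most $m$ in each feature. The usual interaction models have $m=1$. The regression equation of [4] has $m=1$, $d=2$ and $g(v)=v$.

We prove three results.

1. For every such $P$, a marginal rank filter finds all features whose influence, defined in (5), is at least $\iota\le1/10$. It suffices that $n\ge\Lambda^{O(1)}e^{\Lambda^2/2}d^2\log(np)$, where $\Lambda=m/(\pi\iota)$ (Theorem 1). The lower bound on the population score is derived from the model.
2. Suppose that $m=1$, that $P$ has a fixed number of terms and that $\Sigma$ is well conditioned. Then the non-negligible terms themselves can be screened, to a list whose length depends on neither $p$ nor $d$ (Theorem 2).
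3. For $d$ large in terms of $m$ and $\iota$, and $p\to\infty$, the sample size in Theorem 1 is minimax up to a power of $\Lambda$ (Theorem 3).

To our knowledge, Theorem 1 is the first screening guarantee for general polynomial models whose sample size is polynomial in the order.

Section 2 presents the method and proves its screening properties. Section 3 proves optimality and discusses the assumptions. Section 4 concludes.

## 2. Method

### 2.1. Motivation

Take independent standard normal features and $Y=X_1X_2X_3+\varepsilon$. For every pair, some change of signs preserves $Y$ and flips exactly one member of the pair. Hence all sliced Kendall coefficients vanish, and so do all the population scores of [4]. Moments also perform poorly at high order: if $Y=X_1\cdots X_d$, the correlation of $Y^2$ with $X_1^2$ is $\sqrt{2/(3^d-1)}$.

Slicing gives access to every function of $V$ of bounded variation, even though $g$ is unknown. In particular it gives access to a truncated logarithm. If $\xi$ is standard Cauchy, then

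$$\mathbb E\log|A+tB\xi|=\tfrac12\log(A^2+t^2B^2).$$

This is nondecreasing in $t>0$ for all real $A$ and $B$. Averaging over the other features therefore cannot cancel the effect of one feature. Truncation is cheap, because the logarithm of a polynomial of degree $d$ ranges over an interval of length $O(d)$ with high probability. The proofs adapt these two observations to Gaussian features.

### 2.2. The two-step filter

We observe $n$ independent copies of $(X,Y)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put $\Omega=\Sigma^{-1}$ and, as in [11],

$$Z_j=(\Omega X)_j/\sqrt{\Omega_{jj}}.$$

Then $Z_j$ is standard normal and independent of the other features $X_{-j}$. For independent features, $Z_j$ and $X_j$ have the same ranks.

**First step.** Let $n_j(a,b)$ count the observations that are among the $a$ smallest in $Z_j$ and among the $b$ smallest in $Y$. Define

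$$\widehat\kappa_j=\max_{1\le a,b<n}\frac{|n_j(a,b)-ab/n|}{\sqrt{a(n-a)}},\qquad \widehat{\mathcal A}=\Big\{j:\widehat\kappa_j>2\sqrt{\log(np)/n}\Big\}.\tag{2}$$

This score is a relative of the fused Kolmogorov filter [5] and of maximally selected chi-square statistics [12]. Its population version is

$$\kappa_j=\sup_{v,z}\frac{|\operatorname{Cov}(\mathbb I\{V\le v\},\mathbb I\{Z_j\le z\})|}{\sqrt{\Phi(z)(1-\Phi(z))}}.$$

**Second step.** This step tests whether two features act only through their product. Let $\mu_{jk}$ be the conditional mean of $(X_j,X_k)$ given the other features. Let $f_{jk}$ be the conditional density, evaluated at $(X_j,X_k)$. With $L_n=(\log n)^{1/3}$, set

$$H_{jk}(y,a,b)=\mathbb E\big[f_{jk}^{-1}\,\mathbb I\{Y\le y,\ |X_j|\le a,\ |X_k|\le b,\ \|\mu_{jk}\|\le L_n\}\big],\tag{3}$$

$$\theta_{jk}=\sup_{y,\ 0<a,b\le L_n}|H_{jk}(y,a,b/2)-H_{jk}(y,a/2,b)|.\tag{4}$$

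Replacing the expectation by a sample mean gives $\widehat H_{jk}$ and $\widehat\theta_{jk}$. Two features in $\widehat{\mathcal A}$ are linked if $\widehat\theta_{jk}\le n^{-2/5}$. The *blocks* are the connected components of this graph. Both steps use the response only through its ranks.

### 2.3. Theoretical results

**Condition 1.** Model (1) holds, $\Sigma$ is known and invertible, and $P$ is nonconstant.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**Condition 3.** $P=\sum_{l=1}^sP_l$, where $P_l=c_l\prod_{j\in I_l}X_j$, $c_l\ne0$, and the $I_l$ are distinct nonempty sets of size at most $d$.

Theorem 1 uses only Condition 1.

Let $\mathcal A$ be the set of features on which $P$ depends. For $j\in\mathcal A$ we can write $V=q_j(Z_j)$. Here $q_j$ is an almost surely nonconstant polynomial of degree at most $m$, whose coefficients are functions of $(X_{-j},\varepsilon)$. The *influence* of feature $j$ is

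$$\iota_j=\sup_v\ \mathbb E\sum_{t\in\mathbb R:\ q_j(t)=v}\varphi(t),\tag{5}$$

and $\iota_j=0$ for $j\notin\mathcal A$. It measures the rate at which a small shift of $Z_j$ moves observations across a cut point of the response. This is essentially the geometric influence of Keller, Mossel and Sen [13], applied to the sets $\{Y\le y\}$.

Fix $0<\iota\le1/10$ and put $\Lambda=m/(\pi\iota)$, so that $\Lambda>3$ and $m\le\Lambda$. Positive constants $c$ and $C$ may change from line to line. They are absolute unless stated otherwise.

For $\rho\ge1$, a positive random variable $N$ has *$\eta$-spread at most $\rho$* if $\mathbb P(|\log N-c_0|>\rho)\le\eta$ for some real $c_0$.

#### 2.3.1. Lemmas and theorem for the first step

The first lemma uses classical facts about logarithmic potentials [14]. We write $T_r$ for the Chebyshev polynomials.

**Lemma 1.** *For each $L\ge3$ there is a smooth function $w$, supported in $|z|\le L+L^{-3}$, with $\int w=0$ and $|w|+|w'|\le L^C$, such that for all $t\in\mathbb C$*

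$$U(t):=\int\log|z-t|\,w(z)\,dz\ \ge\ \varphi(t)\,\mathbb I\{t\in\mathbb R\}-\beta_L,\qquad\beta_L=\frac1{\pi L}+\frac C{L^3}.$$

**Proof.** Let $\nu(dz)=dz/(\pi\sqrt{L^2-z^2})$ on $[-L,L]$. Expand

$$\varphi(L\cos\alpha)=\gamma+\sum_{r\ge1}a_r\cos r\alpha.$$

Three integrations by parts give $|a_r|\le CL^3/r^3$. Splitting the integral at $|z|=L/2$ gives $\gamma=\int\varphi\,d\nu\le1/(\pi L)+C/L^3$.

The signed measure $\omega(dz)=-\sum_{r\ge1}ra_rT_r(z/L)\,\nu(dz)$ has mass zero and total variation at most $CL^3$. Let $U_0(t)=\int\log|z-t|\,\omega(dz)$. The identity

$$\int\log|z-t|\,T_r(z/L)\,\nu(dz)=-\frac{T_r(t/L)}r,\qquad t\in[-L,L],\ r\ge1,$$

shows that $U_0=\varphi-\gamma$ on $[-L,L]$.

The function $U_0$ is continuous on $\mathbb C$, harmonic off this interval, and tends to $0$ at infinity. By the minimum principle, $U_0\ge-\gamma$ everywhere. Hence $U_0\ge\varphi-\varphi(L)-\gamma$ on $\mathbb R$.

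Let $w$ be the convolution of $\omega$ with a fixed smooth probability density rescaled to $[-L^{-3},L^{-3}]$. Then $U$ is the corresponding average of real translates of $U_0$. The claim follows because $|\varphi'|\le1$ and $\varphi(L)\le C/L^3$. ∎

For $j\in\mathcal A$, let $N_j$ be the Euclidean norm of the nonconstant coefficients of $q_j$. Then $N_j^2$ is a nonzero polynomial in $X_{-j}$ of degree at most $2d$. It does not involve the noise.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Under Condition 1, if $\iota_j\ge\iota$ and $N_j$ has $\Lambda^{-C}$-spread at most $\rho$, then*

$$\kappa_j\ge\Lambda^{-C}e^{-\Lambda^2/4}/\rho.$$

**Proof.** Put $L=\Lambda+C_1/\Lambda$ and $\eta=L^{-3}$. Since $\iota/m-1/(\pi L)=C_1/(\pi\Lambda^2L)$, a large absolute $C_1$ gives

$$\iota/m\ge\beta_L+\varphi(L)+4\eta.$$

Also $L^2\le\Lambda^2+C$. By hypothesis we may assume that $\mathbb P(|\log N_j-c_0|>\rho)\le\eta$.

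For a cut point $v$, let $\sigma\le m$ be the sum of $\varphi(t)$ over the roots of $q_j-v$ in $[-L,L]$. The other real roots contribute at most $m\varphi(L)$ to (5). So we can choose $v$ with

$$\mathbb E\sigma\ge m\beta_L+3m\eta.\tag{6}$$

Factor $q_j(z)-v=B\prod_i(z-t_i)$ over $\mathbb C$, and set

$$\lambda=\log|B|+\sum_i\log(1+|t_i|),\qquad e(z)=\sum_i\log\frac{|z-t_i|}{1+|t_i|}.$$

Then $\log|q_j(z)-v|=\lambda+e(z)$ and $\int we=\sum_iU(t_i)\ge\sigma-m\beta_L$.

For $|z|\le L+1$, each ratio in $e(z)$ is at most $L+2$. It is at least $1/4$ if $|t_i|\ge2L+2$, and at least $|z-\operatorname{Re}t_i|/(2L+3)$ otherwise. Thus $\int|w|e^2\le L^C$, whatever the roots are.

Let $\psi(x)=R\arctan\big((\log|x-v|-c_0)/R\big)$. This function is continuous and has total variation $2\pi R$. Put $\alpha=(1+(\lambda-c_0)^2/R^2)^{-1}\in(0,1]$. Taylor's formula at $\lambda$ gives

$$\int w(z)\,\psi(q_j(z))\,dz\ \ge\ \alpha\sigma-m\beta_L-L^C/R.\tag{7}$$

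Let $\ell$ be the sum of the absolute values of the coefficients of $q_j-v$. Expanding the product gives $\ell\le e^\lambda$. Jensen's formula gives $|B|\prod_i\max(1,|t_i|)\le\ell$, so $e^\lambda\le2^m\ell$. If $\sigma>0$, there is a root in $[-L,L]$. This bounds the constant coefficient by the others, and $N_j\le\ell\le2\sqrt mL^mN_j$. Hence $|\lambda-\log N_j|\le L^C$ whenever $\sigma>0$.

Take $R=L^{C_2}\rho$ with $C_2$ large. Then $\alpha\ge1-\eta$ whenever $\sigma>0$ and $|\log N_j-c_0|\le\rho$. Therefore $\mathbb E\alpha\sigma\ge\mathbb E\sigma-2m\eta$. By (6), the left side of (7) has expectation at least $\eta/2$.

Since $Z_j$ is independent of $q_j$ and $\int w=0$, this expectation equals $\operatorname{Cov}(\psi(V),(w/\varphi)(Z_j))$. Writing both functions as integrals of indicators, we obtain

$$\frac\eta2\le2\pi R\,\kappa_j\int\frac{\sqrt{\Phi(z)(1-\Phi(z))}}{\varphi(z)}\,|w'(z)+zw(z)|\,dz\le R\,\kappa_jL^Ce^{L^2/4}.$$

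The last step uses $\Phi(z)(1-\Phi(z))\le e^{-z^2/2}$. Since $L^2\le\Lambda^2+C$, the lemma follows. ∎

**Lemma 3.** *Under Condition 1, with $n\ge4$, the following holds with probability at least $1-1/n$:*

$$\Big\{j:\kappa_j>16\sqrt{\log(np)/n}\Big\}\subseteq\widehat{\mathcal A}\subseteq\mathcal A.$$

**Proof.** The law of $V$ is continuous, so there are no ties. If $j\notin\mathcal A$, then $Z_j$ is independent of $Y$ and $n_j(a,b)$ is hypergeometric. Hoeffding's inequality [15] gives

$$\mathbb P(|n_j(a,b)-ab/n|\ge x)\le2e^{-2x^2/\min(a,n-a)}.$$

Hence $\mathbb P(\widehat\kappa_j\ge x)\le2n^2e^{-nx^2}$.

For the other inclusion, choose $(v,z)$ attaining at least $\kappa_j/2$ in the definition of $\kappa_j$. Put

$$\pi_0=\Phi(z)(1-\Phi(z)),\qquad\Delta=\mathbb P(V\le v\mid Z_j\le z)-\mathbb P(V\le v\mid Z_j>z).$$

Then $\sqrt{\pi_0}\,|\Delta|\ge\kappa_j/2$. Split the sample at $Z_j=z$. Both groups have at least half their expected size, except with probability $2e^{-n\pi_0/8}$. In that case both conditional probabilities are estimated to within $|\Delta|/4$, except with probability $4e^{-n\pi_0\Delta^2/16}$.

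The corresponding entry in (2) is $n^{-1}\sqrt{a(n-a)}\,|\widehat\Delta|$, where $\widehat\Delta$ is the sample version of $\Delta$. So $\widehat\kappa_j\ge\kappa_j/8$, except with probability $6e^{-n\kappa_j^2/64}$. A union bound over $j$ gives a total failure probability of at most $(2n^2+6)p(np)^{-4}\le1/n$. ∎

**Theorem 1 (Sure screening of features).** *Assume Condition 1. There is an absolute constant $C$ such that, if $0<\iota\le1/10$, $\Lambda=m/(\pi\iota)$ and*

$$n\ge\Lambda^Ce^{\Lambda^2/2}\,d^2\log(np),$$

*then $\mathbb P\big(\{j:\iota_j\ge\iota\}\subseteq\widehat{\mathcal A}\subseteq\mathcal A\big)\ge1-1/n$.*

**Proof.** Let $F$ be a nonzero polynomial of degree at most $D$ in a nondegenerate Gaussian vector. The inequality of Carbery and Wright [16, Theorem 8, with $q=1$] states that

$$\mathbb P\big(|F|^{1/D}\le t\,\mathbb E|F|^{1/D}\big)\le Ct.$$

Together with Markov's inequality, it shows that $|F|$ has $\eta$-spread at most $CD\log(2/\eta)$. Apply this to $F=N_j^2$. Lemma 2 gives $\kappa_j\ge\Lambda^{-C}e^{-\Lambda^2/4}/d$ whenever $\iota_j\ge\iota$. Lemma 3 completes the proof. ∎

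#### 2.3.2. Lemmas and theorem for the second step

**Lemma 4.** *Assume Condition 2. Let $F$ be a nonzero multilinear polynomial in $X$, with at most $s$ terms and degree at most $d$. Let $F^*$ be the largest modulus of its terms. For each $\eta>0$ there is $c=c(s,\eta,K)>0$ such that $\mathbb P(|F|\ge cF^*)\ge1-\eta$ and $|F|$ has $\eta$-spread at most $\sqrt d/c$.*

**Proof.** If $F$ has more than one term, write $F=F_0+X_iF_1$, with $F_0$ and $F_1$ nonzero and free of $X_i$. For $0<t\le1/2$, the event $|F|<t\max(|F_0|,|X_iF_1|)$ implies $|X_i+F_0/F_1|<2t|X_i|$. The conditional density of $X_i$ is at most $\sqrt K$. So this event has probability at most

$$\mathbb P(|X_i|>t^{-1/2})+4\sqrt{Kt}\le C_K\sqrt t.$$

Repeat with $F_0$ and $X_iF_1$. There are at most $s-1$ splits, so $|F|\ge t^{s-1}F^*$ except with probability $C_Ks\sqrt t$. This proves the first claim.

Let $r_{ik}$ be the correlations of the features. The function $\log|x|$ is even, so its Hermite expansion gives $|\operatorname{Cov}(\log|X_i|,\log|X_k|)|\le Cr_{ik}^2$. Also $\sum_kr_{ik}^2\le K^4$. The log-modulus of each term therefore has variance at most $CK^4d$. Chebyshev's inequality and a union bound control $\log F^*$. The second claim follows from the first and from $|F|\le sF^*$. ∎

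For $Q=(Q_0,Q_1,Q_2,Q_3)\in\mathbb R^4\setminus\{0\}$, define

$$V_Q(x_1,x_2)=Q_0+Q_1x_1+Q_2x_2+Q_3x_1x_2,\qquad S(Q)=\|Q\|^2+2|Q_0Q_3-Q_1Q_2|.$$

Note that $\|Q\|^2\le S(Q)\le2\|Q\|^2$. Let $\xi=(\xi_1,\xi_2)$ be a pair of independent standard Cauchy variables.

**Lemma 5.** *The variable $\log|V_Q(\xi)|-\frac12\log S(Q)$ has mean zero. Each of its absolute moments is bounded uniformly in $Q$.*

**Proof.** Poisson's formula gives $\mathbb E\log|a+b\xi_1|=\max_\pm\log|a\pm ib|$ for complex $a$ and $b$. Averaging $\log|V_Q(\xi)|$ over $\xi_1$ gives $\log|(Q_0+iQ_1)+(Q_2+iQ_3)\xi_2|$. Averaging over $\xi_2$ then gives

$$\tfrac12\max_\pm\log\big((Q_0\mp Q_3)^2+(Q_1\pm Q_2)^2\big)=\tfrac12\log S(Q).$$

Write $\xi_1=\tan\alpha$ with $\alpha$ uniform. For real $(a,b)\ne0$ there is an angle $\alpha_0$ such that

$$\log|a+b\xi_1|-\log\|(a,b)\|=\log|\cos(\alpha-\alpha_0)|-\log|\cos\alpha|.$$

The right side has uniformly bounded moments. Apply this with $a=Q_0+Q_2\xi_2$ and $b=Q_1+Q_3\xi_2$. Then apply it in $\xi_2$ to each of $a$ and $b$ that is not identically zero. ∎

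When $m=1$, we can write $V=V_Q(X_j,X_k)$, where $Q$ depends only on the other features and on $\varepsilon$. The next lemma needs no sparsity.

**Lemma 6.** *Assume Conditions 1 and 2, with $m=1$. For every $\delta'>0$ there are $\eta$, $C'$ and $n_0$, depending only on $\delta'$ and $K$, with the following property. If $n\ge n_0$, if $\mathbb E[(Q_1^2+Q_2^2)/\|Q\|^2]\ge\delta'$, and if $\|(Q_1,Q_2)\|$ has $\eta$-spread at most $\rho$, then $\theta_{jk}\ge(C'\rho)^{-12}$.*

**Proof.** Write $L=L_n$, $\mathcal G=\{\|\mu_{jk}\|\le L\}$ and $R=C'\rho$. Suppose that $\theta_{jk}<R^{-12}$. We show that the share of $(Q_1,Q_2)$ in $V$ survives when both features are shrunk towards zero, and then that this share is detected.

*Step 1: identities for fixed $Q$.* For $0<t\le1$ and $h\in\{-1,0,1\}$, put

$$Q^{t,h}=(Q_0,\ 2^htQ_1,\ 2^{-h}tQ_2,\ t^2Q_3),\qquad S_t=S(Q^{t,0}).$$

Let $c_0$ be the centre in the spread assumption, and set

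$$\lambda_t=\tfrac12\log S_t-c_0,\qquad e_h=\log|V_{Q^{t,h}}(\xi)|-\tfrac12\log S_t.$$

By Lemma 5, the $e_h$ have uniformly bounded moments in $\xi$. Write $\nabla F_h=F_1-2F_0+F_{-1}$, and define

$$u_t'=\frac{t^2Q_1^2}{S_t},\qquad u_t''=\frac{t^2Q_2^2}{S_t},\qquad u_t=u_t'+u_t'',\qquad\chi_t=u_t'(1-u_t')+u_t''(1-u_t'').$$

Lemma 5 gives

$$\nabla\mathbb E_\xi e_h=\tfrac12\log\Big(1+\tfrac94u_t(1-u_t)+\tfrac{225}{16}u_t'u_t''\Big).$$

Since $\chi_t=u_t(1-u_t)+2u_t'u_t''$, it follows that

$$c\chi_t\le\nabla\mathbb E_\xi e_h\le C\chi_t.\tag{8}$$

Next, $S_{t/2}\le S_t(1-3u_t'/4)$. Hence $u'_{t/2}\ge u'_t/(4-3u'_t)\ge u_t'-3u_t'(1-u_t')$. The same holds for $u''_t$, so

$$u_{t/2}\ge u_t-3\chi_t.\tag{9}$$

Finally, for every $\eta>0$ there is $C_\eta$ such that

$$|\nabla\mathbb E_\xi e_h^2-2(\log2)^2u_t|\le\eta+C_\eta\chi_t.\tag{10}$$

To see this, note that the left side and $\chi_t$ are functions of the unit vector $Q^{t,0}/\|Q^{t,0}\|$. They are continuous, by the moment bounds of Lemma 5. If $\chi_t=0$, there are two cases. Either $Q_1=Q_2=0$, so that $u_t=0$ and $e_h=e_0$. Or $Q_1$ or $Q_2$ is the only nonzero coordinate, so that $u_t=1$ and $e_h=e_0\pm h\log2$. The left side vanishes in both cases, and compactness gives (10).

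*Step 2: use of the score.* Let $\Psi$ be Lipschitz with finite total variation. We claim that

$$\big|\mathbb E\big[\mathbb I_{\mathcal G}\,\nabla\mathbb E_\xi\Psi(\lambda_t+e_h)\big]\big|\le Ct^{-2}\operatorname{TV}(\Psi)\,\theta_{jk}+C\operatorname{Lip}(\Psi)\sqrt{t/L}.\tag{11}$$

The event $\max(|\xi_1|,|\xi_2|)>L/(2t)$ has probability at most $Ct/L$. By the Cauchy–Schwarz inequality, it contributes at most the second term.

The Cauchy density restricted to $|x|\le L/(2t)$ is a mixture of indicators $\mathbb I\{|x|\le r\}$, with $r\le L/(2t)$ and total weight $1/\pi$. For two such radii $r$ and $r'$, a change of variables in (3) gives

$$\mathbb E\Big[\mathbb I_{\mathcal G}\int_{|x_1|\le r,\ |x_2|\le r'}\mathbb I\{V_{Q^{t,h}}(x)\le v\}\,dx\Big]=t^{-2}H_{jk}\big(g(v),2^htr,2^{-h}tr'\big).$$

By (4), the second difference of this expression in $h$ has modulus at most $2t^{-2}\theta_{jk}$. Integrating against $d\Psi(\log|v|-c_0)$, and then over $r$ and $r'$, proves (11).

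*Step 3: the share survives.* Let $t_*$ be the power of $2$ in $(R^{-4}/2,R^{-4}]$, and let $t\in[t_*,1]$. Take $\Psi(x)=R^2\arctan(x/R^2)$. Taylor's formula gives

$$\nabla\mathbb E_\xi\Psi(\lambda_t+e_h)=\Psi'(\lambda_t)\,\nabla\mathbb E_\xi e_h+O(R^{-2}).$$

We have $\Psi'\ge0$ everywhere and $\Psi'\ge1/2$ on $[-2R,2R]$. So (8) and (11) give

$$\mathbb E[\chi_t;\ \mathcal G,\ |\lambda_t|\le2R]\le C\big(R^{-2}+\sqrt{t/L}\big).\tag{12}$$

Let $\mathcal G'=\mathcal G\cap\{|\log\|(Q_1,Q_2)\|-c_0|\le\rho\}$. Its probability is at least $1-\eta-2K/L^2$. For large $C'$ we have $\rho+\log(1/t_*)\le R/2$. The identity

$$\lambda_t=\log t+\log\|(Q_1,Q_2)\|-c_0-\tfrac12\log u_t$$

then shows that

$$\chi_t\le u_t\le e^{-R}\qquad\text{on }\mathcal G'\cap\{|\lambda_t|>R\}.\tag{13}$$

At $t=1$ we have $\mathbb Eu_1\ge\delta'/2$. Sum (9) over the dyadic values of $t$, and use (12) and (13). For small $\eta$ and large $n_0$ and $C'$, this gives

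$$\mathbb E[u_{t_*};\mathcal G']\ge\frac{\delta'}2-\eta-\frac{2K}{L^2}-C\Big(\frac{\log R}{R^2}+L^{-1/2}\Big)\ge\frac{\delta'}4.\tag{14}$$

*Step 4: the share is detected.* Fix a smooth $\Psi_0$, supported in $[-2,2]$ and equal to $x^2$ on $[-1,1]$. Take $\Psi(x)=R^2\Psi_0(x/R)$ and $t=t_*$. The right side of (11) is at most $C/R$. Taylor's formula gives

$$\nabla\mathbb E_\xi\Psi(\lambda_t+e_h)=\Psi'(\lambda_t)\nabla\mathbb E_\xi e_h+\tfrac12\Psi''(\lambda_t)\nabla\mathbb E_\xi e_h^2+O(1/R).$$

Here $|\Psi'|\le CR$ and $|\Psi''|\le C$, and both vanish outside $[-2R,2R]$. At $t=t_*$ the right side of (12) is at most $CR^{-2}$. So (8) and (10) yield

$$\big|\mathbb E[\Psi''(\lambda_t)u_t;\mathcal G]\big|\le C\big(1/R+\eta+C_\eta R^{-2}\big).$$

On the other hand, $\Psi''=2$ on $[-R,R]$. By (13) and (14), the same expectation is at least $\delta'/2-C\eta-Ce^{-R}$. Choosing $\eta$ small and then $C'$ large gives a contradiction. ∎

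Under Condition 3, call the term $P_l$ *$\delta$-relevant* if

$$\mathbb P\Big(|P_l|\ge\delta\Big(|\varepsilon|+\sum_{r=1}^s|P_r|\Big)\Big)\ge\delta.\tag{15}$$

**Theorem 2 (Sure screening of interactions of any order).** *Assume Conditions 1–3, and let $\delta>0$. There is $C=C(s,\delta,K)$ such that, if*

$$n\ge C\,(d\log p+d^{15}),$$

*then the following holds with probability at least $1-2/n$. There are at most $2^s$ blocks, they contain only active features, and $I_l$ is a union of blocks for every $\delta$-relevant term $P_l$. In particular, the unions of blocks form a list of at most $2^{2^s}$ sets that contains all these $I_l$.*

**Proof.** Constants here depend on $s$, $\delta$ and $K$. Let $P_l$ be $\delta$-relevant, and let $j\in I_l$.

The polynomial $X_j\partial_jP$ is the sum of the terms containing $X_j$. By (15) and Lemma 4, with probability at least $\delta/2$,

$$|V|\le|P_l|/\delta,\qquad|X_j\partial_jP|\ge c|P_l|,\qquad|X_j|+|Z_j|\le C.$$

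The root of $q_j$ is $Z_j-\sqrt{\Omega_{jj}}\,V/\partial_jP$, and it is bounded on this event. Hence $\iota_j\ge c$. Since $N_j=|\partial_jP|/\sqrt{\Omega_{jj}}$, Lemmas 2 and 4 give $\kappa_j\ge c/\sqrt d$. By Lemma 3, with probability at least $1-1/n$, we have $I_l\subseteq\widehat{\mathcal A}\subseteq\mathcal A$ for all $\delta$-relevant terms.

Now let $k\in\mathcal A\setminus I_l$. Then $X_jQ_1$ is the sum of the terms that contain $X_j$ but not $X_k$. With probability at least $\delta/2$, the event in (15) holds, $|X_jQ_1|\ge c|P_l|$, and $|X_j|,|X_k|\in[c,C]$. In that case $|Q_1|\ge c\|Q\|$. Lemma 4, applied to $Q_1$ and to $Q_2$ if it is nonzero, bounds the spread of $\|(Q_1,Q_2)\|$ by $C\sqrt d$. Lemma 6 gives

$$\theta_{jk}\ge cd^{-6}\ge2n^{-2/5}.$$

If two features belong to exactly the same terms, then $Q_1=Q_2=0$. The map $(x_1,x_2)\mapsto(x_1/2,2x_2)$ then preserves both area and $V_Q$, so their score (4) is zero.

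The weight in (3) is at most $W=\exp(CL_n^2)=n^{o(1)}$. Write it as an integral of the indicators of its level sets. The Vapnik–Chervonenkis inequality [17, Theorem 12.5], applied to orthants in $\mathbb R^4$, gives

$$\mathbb P\Big(\sup_{y,\ a,b\le L_n}|\widehat H_{jk}-H_{jk}|>x\Big)\le8(n+1)^4e^{-nx^2/(32W^2)}.$$

Take $x=n^{-2/5}/3$. There are at most $(sd)^2\le n$ pairs in $\mathcal A$. So with probability at least $1-1/n$, we have $|\widehat\theta_{jk}-\theta_{jk}|<n^{-2/5}$ for all of them.

On these events, selected features that belong to the same terms are linked. There are therefore at most $2^s$ blocks. No link leaves the set $I_l$ of a $\delta$-relevant term, so this set is a union of blocks. ∎

#### 2.3.3. The algorithm

**Algorithm 1.** The two-step filter.

**Require:** the observations and $\Omega$.

1. Compute $Z_j$ for every feature and observation.
2. For $j=1,\dots,p$, compute $\widehat\kappa_j$ from cumulative counts. Form $\widehat{\mathcal A}$ by (2).
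3. For $j<k$ in $\widehat{\mathcal A}$, link $j$ and $k$ if $\widehat\theta_{jk}\le n^{-2/5}$.

**Output:** $\widehat{\mathcal A}$ and the blocks.

None of $d$, $m$, $s$, $\iota$ and $\delta$ is an input. Line 1 costs $O(n)$ operations per nonzero entry of $\Omega$. Line 2 costs $O(pn^2)$. Line 3 costs $O(|\widehat{\mathcal A}|^2n^4)$ by direct enumeration, and $|\widehat{\mathcal A}|\le sd$ on the event of Theorem 2. For the autoregressive designs used in [4], $\Omega$ is tridiagonal, so lines 1 and 2 take time linear in $p$.

## 3. Results and discussion

### 3.1. Optimality of the first step

**Theorem 3 (Minimax lower bound).** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $0<\iota\le1/10$ and $\Lambda=m/(\pi\iota)$. Let $d\ge d_0(m,\iota)$ and $p\ge p_0(m,\iota,d)$. If*

$$n\le\Lambda^{-C}e^{\Lambda^2/2}\,d^2\log p,$$

*then for every procedure $\widetilde{\mathcal A}$ based on the full data there is a model (1), with $\Sigma=I_p$, $g(v)=v$ and Gaussian noise, for which*

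$$\mathbb P\big(\{j:\iota_j\ge\iota\}\subseteq\widetilde{\mathcal A}\subseteq\mathcal A\big)\le1/2.$$

**Proof.** *Step 1: a feature that is visible only in its tails.* Let $L=\Lambda-1/\Lambda$, and let $Z,W_0,W_1$ be independent standard normal variables. Put

$$\Theta=\pi\Phi(W_1),\qquad a=-\cot\Theta,\qquad b=1/\sin\Theta,\qquad M=a+b\,T_m(Z/L).$$

The variable $\zeta=\tan(\Theta/2)$ is distributed as the modulus of a standard Cauchy variable. For $r\in[-1,1]$,

$$a+br=\frac{1+r}2\,\zeta-\frac{1-r}{2\zeta}.$$

As a function of $\zeta$, the right side is odd and real on the real axis, maps the upper half-plane into itself, and fixes $i$. It therefore preserves the Cauchy law, a property that goes back to Boole; see [18].

Let $M^\circ=M$ if $|Z|\le L$, and $M^\circ=a$ otherwise. Then $|M^\circ|$ is distributed as $\zeta$ and is independent of $Z$. For $|z|>L$, the number $r=T_m(z/L)$ satisfies

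$$1-|\cos\Theta|\le|r-\cos\Theta|\le2(2|z|/L)^m.$$

Hence

$$\mathbb E\log^2|M/M^\circ|\le Cm^2e^{-L^2/2}.\tag{16}$$

For $|x|<1$, let $\sigma(x)$ be the sum of $\varphi(t)$ over the solutions of $T_m(t/L)=x$. Set $\sigma=0$ elsewhere. This function is bounded and lower semicontinuous. When $x=\cos\Theta$, the solutions are $t=L\cos\alpha$, with one uniformly distributed $\alpha$ in each interval $(k\pi/m,(k+1)\pi/m)$, $0\le k<m$. Therefore

$$\mathbb E\sigma(-a/b)=m\int_{-L}^L\frac{\varphi(t)\,dt}{\pi\sqrt{L^2-t^2}}\ge\iota\,\frac{1-e^{-L^2/2}}{1-\Lambda^{-2}}>\iota.\tag{17}$$

*Step 2: polynomial coefficients.* The variables $|a|^{1/2}$ and $(b-1)^{1/2}$ are integrable, and polynomials are dense in Gaussian $L^1$. Approximate $|a|^{1/2}$, $\operatorname{sgn}(a)|a|^{1/2}$ and $(b-1)^{1/2}$ in $L^1$. This gives sequences of polynomials $a'$ and $b'\ge1$ in $W_1$ that converge in probability to $a$ and $b$, with bounded moments of order $1/2$.

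Put $M'=a'+b'T_m(Z/L)$. Then $|M'|\ge L^{-m}\prod_{i=1}^m|Z-t_i|$, where the $t_i$ depend only on $W_1$. By Hölder's inequality, $\mathbb E|M'|^{-1/(2m)}$ is bounded along the sequence. So $\log|M'|$ has a bounded exponential moment and converges to $\log|M|$ in $L^2$.

By (16), (17) and Fatou's lemma, we can fix $a'$ and $b'$ so that $\Delta=\log|M'/M^\circ|$ has an exponential moment and

$$\mathbb E\Delta^2\le Cm^2e^{-\Lambda^2/2},\qquad\mathbb E\sigma(-a'/b')>\iota.\tag{18}$$

*Step 3: the factor $d^2$.* For large $d$, choose an odd $D\ge d/2$ such that $V^*=W_0^DM'$ has total degree at most $d$. Let $\nu^\circ$ be the law of $W_0^DM^\circ$. This variable is independent of $Z$.

Given $(Z,W_1)$, the real $D$-th roots of these two variables are centred normal, and their standard deviations have ratio $e^{\Delta/D}$. Joint convexity of the Kullback–Leibler divergence gives

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(V^*\mid Z)\,\|\,\nu^\circ\big)\le\mathbb E\Big[\frac{e^{2\Delta/D}-1}2-\frac\Delta D\Big]\le\frac{\mathbb E[\Delta^2e^{2|\Delta|/D}]}{D^2}\le\frac{Cm^2e^{-\Lambda^2/2}}{d^2}.\tag{19}$$

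The last step holds for $d\ge d_0(m,\iota)$, by dominated convergence.

Take three disjoint groups of $p'=\lfloor p/3\rfloor$ features. Let $J$ be uniform on the third group, and set $Z=X_J$. Suppose for now that $W_0$ and $W_1$ are unobserved and independent of $X$. By (19) and Fano's inequality, any procedure identifies $J$ with probability at most

$$\frac{Cnm^2e^{-\Lambda^2/2}d^{-2}+\log2}{\log p'}\le\frac14.\tag{20}$$

This remains true if independent noise is added to $V^*$.

*Step 4: embedding in model (1).* Fix $m$, $\iota$ and $d$, and let $p\to\infty$, so that $n=O(\log p)$. Draw independent weights $w_k\sim N(0,1/p')$. Redefine $W_0$ and $W_1$ as the sums of $w_kX_k$ over the first and the second group.

Given the design, the $n$ values of $W_0$ form a centred normal vector with some covariance $G$, and $\mathbb E\|G-I_n\|_F^2\le2n^2/p'\to0$. The same holds, independently, for $W_1$. After averaging over the weights, the experiment is therefore within $o(1)$ in total variation of the one in Step 3.

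It remains to reduce the degree in the features of the first two groups. Expand the powers of $W_0$ and $W_1$ in $V^*$ in Hermite polynomials $\mathrm{He}_r$. Replace each $\mathrm{He}_r$ by $r!$ times the $r$-th elementary symmetric polynomial of the corresponding $w_kX_k$. The result $P$ has total degree at most $d$ and degree at most $m$ in each feature.

By Newton's identities, each replacement is a fixed polynomial in the power sums $s_i=\sum_k(w_kX_k)^i$. This polynomial equals $\mathrm{He}_r(s_1)$ when $s_2=1$ and $s_3=s_4=\dots=0$. In every $L^q$ with $q<\infty$, the variables $s_2-1$ and $s_i$, $i\ge3$, are $O(p^{-1/2})$. Thus $\mathbb E(P-V^*)^2=O(1/p)$.

Let $\varepsilon$ be centred normal with variance $p^{-1/2}$. The divergence between the experiments with responses $P+\varepsilon$ and $V^*+\varepsilon$ is $O(np^{-1/2})$. By (20), in the first of them $J$ is identified with probability at most $1/4+o(1)$.

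Finally, $P+\varepsilon=A+B\,T_m(X_J/L)$, where $A-W_0^Da'$ and $B-W_0^Db'$ tend to zero in $L^2$. Given the weights, the variances of $W_0$ and $W_1$ tend to $1$ in probability. So the conditional law of $-A/B$ converges weakly, in probability, to the law of $-a'/b'$ in (18). By lower semicontinuity, $\iota_J\ge\iota$ with probability $1-o(1)$ over the weights.

For such weights, successful screening selects $J$ and no other feature of the third group. The average probability of success is thus at most $1/4+o(1)$. For large $p$, some model has probability of success at most $1/2$. ∎

In the ideal example of Step 1, the law of $|M|$ does not vary with $Z$ on $|Z|\le L$. This explains the factor $e^{\Lambda^2/2}$, which is roughly the waiting time for one observation outside that range. A related role of heavy tails is known in random coefficient regression with bounded regressors [19].

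### 3.2. The signal conditions

Influence can be read through Kendall's $\tau$. Let $Y^{(j)}$ be the response obtained by redrawing $X_j$ from its conditional law, keeping $X_{-j}$ and $\varepsilon$ fixed. A root $t$ separates two draws of $Z_j$ with probability $2\Phi(t)(1-\Phi(t))\le C\varphi(t)$. So any cut point separates $Y$ from $Y^{(j)}$ with probability at most $C\iota_j$. The number of discordant pairs of a permutation is at most the total displacement of its ranks [20]. Hence

$$1-\tau(Y,Y^{(j)})\le C\iota_j.$$

Theorem 1 therefore covers every feature whose redrawing changes the ranking of the response by a fixed amount.

A condition based on explained variance could not give a polynomial bound in $d$. Let $Y=X_1\cdots X_d+\varepsilon$, with all variables independent and standard normal. The product accounts for half the variance. Yet the law of $(X,Y)$ is within $\mathbb E|X_1\cdots X_d|=(2/\pi)^{d/2}$ in total variation of the law with no signal.

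Condition (15) can hold uniformly in $d$. Take independent standard features and $s$ disjoint products of order $d$ with equal coefficients. Suppose that the median of $|\varepsilon|$ is at most that of $|P_1|$. By symmetry, every term is $1/(4s)$-relevant.

### 3.3. Comparison and limitations

The guarantees of [8] are polynomial in the number of terms and contain a constant that depends on the degree. Theorem 2 is polynomial in the degree, but its constant grows very quickly with $s$ and $1/\delta$. We have not optimized the exponent $15$. Theorem 1 has no dependence on the number of terms.

Compared with [10], we allow sums of products, arbitrary independent noise and an unknown link. On the other hand, we need $\Sigma$ to be known, and Theorem 2 needs it to be well conditioned. Theorem 2 returns a list of candidate interactions and does not estimate their coefficients.

Theorem 3 concerns the worst case at large order. It does not assert that the factor $e^{\Lambda^2/2}$ is needed for small $d$ or for sparse polynomials. We report no simulations.

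## 4. Conclusion

For Gaussian features with known covariance, slicing the response allows screening without heredity at every interaction order. For fixed $m$ and $\iota\le1/10$, large $d$ and $p\to\infty$, the minimax sample size is

$$d^2\exp\Big(\frac{m^2}{2\pi^2\iota^2}\Big)\log p,$$

up to a power of $m/\iota$, and a marginal rank filter attains it. For a fixed number of products of distinct features and a well-conditioned covariance, a further pairwise step reduces the candidates for the relevant interactions to a list of bounded length. Whether these bounds hold when the covariance is unknown is left open.
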